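\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,linesnumbered,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Xf}{X_\mathrm{free}}
\newcommand{\Xg}{X_\mathrm{goal}}
\newcommand{\Xo}{X_\mathrm{opt}}
\newcommand{\xin}{x_\mathrm{init}}
\newcommand{\xnew}{x_\mathrm{new}}
\newcommand{\xnst}{x_\mathrm{nearest}}
\newcommand{\Y}{\mathcal{Y}^\mathrm{RRG}}
\newcommand{\YP}{\mathcal{Y}^{\mathrm{PRM}^*}}

\title{The Exact Rate of Convergence of the\\ Rapidly-exploring Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

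\begin{document}
\maketitle

\begin{abstract}
Karaman and Frazzoli proved that the cost of the best path in the Rapidly-exploring Random Graph (RRG) converges almost surely to the optimum if the connection radius is a large enough multiple of $(\log n/n)^{1/d}$. However, their theorem does not say how large the error is after $n$ iterations. This paper determines the error up to a constant factor, in every dimension $d\ge2$, for line-integral costs and under mild regularity conditions. The first contribution is a lower bound: almost surely, the error is eventually at least a constant times $(\log n)^{-(d+5)/(2d-2)}$. Second, a matching almost-sure upper bound is proven, for every positive constant in the connection radius. Third, the error of PRM$^*$ with a radius of the same order is shown to be at least a constant times $(\log n)^{-2/(d-1)}$, so that the incremental algorithm is more accurate than the batch algorithm by an unbounded factor. The gain comes from the long edges that the RRG retains from its early iterations.
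\end{abstract}

\section{Introduction}

In optimal motion planning, a robot must be taken from an initial state to a goal region along a collision-free path of least cost. Exact methods are impractical in all but a few dimensions, and the standard alternative is to search a graph built on random samples. Such a planner is called \emph{asymptotically optimal} if the cost of its best path tends to the optimum $c^*$ as the number of samples grows. This property does not distinguish between planners that possess it, nor does it indicate how many samples a given accuracy requires. Both questions depend on the rate of convergence.

\subsection{Sampling-Based Algorithms}

Karaman and Frazzoli \cite{KF10,KF11} established the asymptotic optimality of two graph-based planners. The batch planner PRM$^*$ draws $n$ samples and tries to join all pairs within distance $r_n$, where a ball of radius $r_n$ has volume $\gamma\log n/n$. The incremental planner RRG inserts one vertex at a time, joins it to the vertices within the current radius, and never removes an edge. Their main positive result \cite[Theorem 15]{KF10} is that the RRG is almost surely asymptotically optimal if
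\[
\gamma>\gamma_L:=2^d(1+1/d)\,\mu(\Xf).
\]

Much of the later theory is concerned with the radius. Smaller constants were obtained for batch planners, with convergence in probability, by Janson et al.\ \cite{FMT} and by Solovey, Salzman, and Halperin \cite{SSH}. Solovey and Kleinbort \cite{SK} showed that a radius of order $n^{-1/d}$, above the percolation threshold, brings PRM and the RRG within a constant factor of the optimum with high probability. For RRT$^*$, the tree version of the RRG, Solovey et al.\ \cite{Revisit} identified a gap in the original argument and gave a proof for a larger radius.

\subsection{Rates of Convergence in Optimal Motion Planning}

Quantitative results are available mainly for batch planners; see the survey \cite{GS}. In an obstacle-free cube, Janson et al.\ \cite{FMT} proved that, for a \emph{fixed} $\varepsilon$, the probability that FMT$^*$ or PRM$^*$ returns a cost above $(1+\varepsilon)c^*$ decays like a power of $n$. This is a rate for the failure probability, and not for the error. Finite-sample guarantees on the error of a roadmap were given by Dobson, Moustakides, and Bekris \cite{DMB} for random samples, and in \cite{JIP,TSP} for deterministic samples. For planar random geometric graphs, D\'iaz et al.\ \cite{DMPP} compared hop distance with Euclidean distance from both sides.

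All these results concern graphs with a single connection radius. Likewise, the analyses of the RRG in \cite{KF10,KF11,SK} build the near-optimal path from edges at the scale of the final radius. The RRG also contains longer edges, at about $\log n$ different scales. These turn out to determine its rate of convergence.

\subsection{Statement of Contributions}

Let $\Y_n$ be the cost of the best path in the RRG after $n$ iterations. The main result (Theorem~\ref{thm:main}) is that, for the unmodified algorithm of \cite{KF10} and for every $\gamma>0$,
\begin{equation}\label{eq:headline}
\Y_n-c^*\in\Theta\Big((\log n)^{-\frac{d+5}{2(d-1)}}\Big)\qquad\text{almost surely.}
\end{equation}
Obstacles and non-constant running costs are allowed. More generally, if the connection ball has volume $\gamma(\log n)^a/n$ with $a\ge1$, then the exponent is $(d+1+4a)/(2d-2)$. To our knowledge, neither bound in \eqref{eq:headline} was previously known.

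It is also shown that the error of PRM$^*$ is $\Omega((\log n)^{-2/(d-1)})$. Hence \eqref{eq:headline} cannot be obtained by sharpening a single-radius analysis. The exponent for PRM$^*$ tends to zero as $d$ grows, whereas that of the RRG exceeds $1/2$ in every dimension.

The proofs draw on ideas from other areas of probability. Improving a curve by small deviations at successive scales goes back to the matching theorems of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT} and of Leighton and Shor \cite{LS}. Related multiscale optimization problems arise in last passage percolation \cite{GGN,BSV}. Splitting the Dirichlet energy of a curve among dyadic scales is a main tool of Otto, Palmieri, and Wagner \cite{OPW}. Bounding the number of random points on a curve of small energy by a volume computation is the method of Berger and Torri \cite{BT}. The main new ingredients here are a volume bound that charges each generation of edges only for the energy near its own scale (Lemma~\ref{lem:volume}), and a recursive construction that matches it (Lemma~\ref{lem:route}).

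\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the notation and states the problem. The algorithms are recalled in Section~\ref{sec:alg}. The results are stated and discussed in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

Throughout, $d\ge2$. The Euclidean norm is $\|\cdot\|$, the closed ball with center $x$ and radius $r$ is $\B_{x,r}$, and the segment from $x$ to $y$ is $[x,y]$. Lebesgue measure is denoted by $\mu$, and the volume of the unit ball of $\RR^m$ by $\zeta_m$. A \emph{path} is a rectifiable curve $\sigma:[0,s]\to\RR^d$, parametrized by arc length. Concatenation is written $\sigma_1|\sigma_2$.

The letter $C$ denotes a positive deterministic constant, which may change from line to line. It may depend on the problem instance and on the parameters of the algorithm, but not on the number of iterations.

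\subsection{Problem Formulation}

The obstacle-free space $\Xf\subset\RR^d$ is a bounded Borel set. The goal region $\Xg\subset\Xf$ is open in $\RR^d$, and the initial state $\xin\in\Xf$ lies outside its closure. A path is \emph{feasible} if it lies in $\Xf$, starts at $\xin$, and ends in $\Xg$. The cost of a path is
\[
c(\sigma)=\int_0^s g(\sigma(\tau))\,d\tau,
\]
where $g:\RR^d\to\RR$ is Lipschitz and lies between two positive constants. The choice $g\equiv1$ gives Euclidean length. The infimum of $c$ over feasible paths is denoted by $c^*$.

A feasible path $\sigma:[0,s]\to\Xf$ has \emph{clearance} $\delta$ if $\B_{\sigma(\tau),\delta}\subset\Xf$ for all $\tau$, and $\B_{\sigma(s),\delta}\subset\Xg$. The infimum of $c$ over such paths is denoted by $c^*_\delta$; it is non-decreasing in $\delta$. It is assumed throughout that $c^*_\delta<\infty$ for some $\delta>0$. In particular, $\xin$ is an interior point of $\Xf$ and $0<c^*<\infty$.

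This setting differs from that of \cite{KF10} in two respects. The cost is a line integral, which is the principal example given there. Also, the obstacles are described through clearance, as in \cite{KF11,FMT,SK}, instead of a spacing condition.

\begin{problem}[Rate of convergence]
Given a planner whose best path after $n$ iterations has cost $\mathcal{Y}_n$, find a deterministic sequence $\{\epsilon_n\}$ such that $\mathcal{Y}_n-c^*\in\Theta(\epsilon_n)$ almost surely.
\end{problem}

\section{Algorithms}\label{sec:alg}

The algorithms have parameters $\gamma>0$, $\eta>0$, and $a\ge1$. The connection radius is
\[
r_n=\min\big\{(\gamma/\zeta_d)^{1/d}\,\psi(n),\ \eta\big\},\qquad
\psi(n):=\left(\frac{(\log n)^a}{n}\right)^{1/d}.
\]
The radius of \cite{KF10} is the case $a=1$. The primitive procedures are as follows.

\emph{Sampling:} The samples $Z_1,Z_2,\dots$ are independent and uniform on $\Xf$.

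\emph{Steering:} ${\tt Steer}(x,y)$ is the point of $\B_{x,\eta}$ closest to $y$.

\emph{Nearest Neighbor:} ${\tt Nearest}(V,x)$ is the point of $V$ closest to $x$, with ties broken by a fixed rule.

\begin{algorithm}
$V\leftarrow\{\xin\}$\;
\For{$i=1,2,\dots$}{
  $\xnst\leftarrow{\tt Nearest}(V,Z_i)$; $\xnew\leftarrow{\tt Steer}(\xnst,Z_i)$\;
  \If{$[\xnst,\xnew]\subset\Xf$}{
    join $\xnew$ to $\xnst$\;
    join $\xnew$ to every $v\in V$ with $\|v-\xnew\|\le r_{|V|}$ and $[v,\xnew]\subset\Xf$\;
    $V\leftarrow V\cup\{\xnew\}$\;
  }
}
\caption{The RRG algorithm of \cite{KF10}}\label{alg:rrg}
\end{algorithm}

The RRG is given in Algorithm~\ref{alg:rrg}. Its edges are straight segments and can be traversed in both directions. Let $G_n$ be the graph and $V_n$ its vertex set after iteration $n$. Let $\Y_n$ be the least cost of a path in $G_n$ from $\xin$ to a vertex in $\Xg$, or $\infty$ if there is none. The sequence $\Y_n$ is non-increasing.

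The PRM$^*$ roadmap has vertices $\xin,Z_1,\dots,Z_n$. Two vertices are joined if they are within distance $r_n$ and the segment between them lies in $\Xf$. The cost of its best path is denoted by $\YP_n$.

\section{Analysis}\label{sec:analysis}

The results of this section hold for all $d\ge2$, $\gamma>0$, $\eta>0$, and $a\ge1$. Define
\begin{equation}\label{eq:p}
p:=\frac{d+1+4a}{2(d-1)},\qquad\text{so that}\qquad p\,(d-1)=2a+\frac{d+1}{2}.
\end{equation}

\subsection{Rate of Convergence of the RRG}

\subsubsection{Almost Sure Lower Bound}

Let $\Xo$ be the set of states $x$ such that the infimum of $c$ over feasible paths through $x$ equals $c^*$. Two assumptions are needed for the lower bound.

\begin{assumption}[Zero-measure Optimal Paths]\label{as:zero}
$\mu(\Xo)=0$.
\end{assumption}

\begin{assumption}[Local Smoothness]\label{as:smooth}
The function $g$ is of class $C^\infty$ in some neighborhood of $\xin$.
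\end{assumption}

Assumption~\ref{as:zero} is the counterpart of the condition used in \cite{KF10} to prove the suboptimality of the RRT. Without it, one of the first edges could lie on an optimal path and span all of it. Assumption~\ref{as:smooth} is trivially true for Euclidean length.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:zero} and \ref{as:smooth} hold. Then there is a constant $\phi_1>0$ such that
\[
\PP\Big(\Big\{\liminf_{n\to\infty}\,(\log n)^p\,\big(\Y_n-c^*\big)\ge\phi_1\Big\}\Big)=1.
\]
\end{theorem}

The RRT$^*$ tree is a subgraph of the RRG built with the same samples and parameters \cite[Lemma 20]{KF10}. Therefore this lower bound also applies to RRT$^*$. No upper bound for RRT$^*$ is claimed here.

\subsubsection{Almost Sure Upper Bound}

The next theorem needs nothing beyond the setting of Section~\ref{sec:prelim}. It compares the RRG with the best path of polynomially small clearance.

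\begin{theorem}\label{thm:upper}
There are constants $\phi,\kappa>0$ such that, almost surely, for all large $n$,
\[
\Y_n\le\big(1+\phi\,(\log n)^{-p}\big)\,c^*_{n^{-\kappa}}.
\]
\end{theorem}

In particular, if $c^*_\delta\to c^*$ as $\delta\to0$, then $\Y_n\to c^*$ almost surely, without the condition $\gamma>\gamma_L$. To obtain a rate, this convergence of $c^*_\delta$ must be quantified.

\begin{assumption}[Price of Clearance]\label{as:clear}
$c^*_\delta-c^*\in O(|\log\delta|^{-p})$ as $\delta\to0$.
\end{assumption}

This is a weak requirement. For example, suppose that $\Xf$ lies between a Lipschitz domain and its closure, and that $\Xg$ is convex. Gluing local inward directions by a partition of unity gives a bounded Lipschitz vector field $\xi$ and a constant $h>0$ with $\B_{x+t\xi(x),ht}\subset\Xf$ for all $x\in\Xf$ and all small $t>0$. Take a nearly optimal path, prolong it by a length $O(t)$ toward a fixed point of the goal, apply the map $x\mapsto x+t\xi(x)$, and reconnect it to $\xin$. The result has clearance $ht$, and the cost has grown by $O(t)$. Thus $c^*_\delta-c^*\in O(\delta)$ in this case.

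Under Assumption~\ref{as:clear}, $c^*_{n^{-\kappa}}\le c^*+C(\log n)^{-p}$ for large $n$. The main result therefore follows from Theorems~\ref{thm:lower} and \ref{thm:upper}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:zero}, \ref{as:smooth}, and \ref{as:clear} hold. Then there are constants $0<\phi_1\le\phi_2<\infty$ such that, almost surely,
\[
\phi_1\le\liminf_{n\to\infty}\,(\log n)^p\big(\Y_n-c^*\big)\le\limsup_{n\to\infty}\,(\log n)^p\big(\Y_n-c^*\big)\le\phi_2 .
\]
For the radius of \cite{KF10}, the exponent is $p=(d+5)/(2d-2)$.
\end{theorem}

\begin{remark}[Origin of the Exponent]
The following informal calculation is not used in the proofs. Let $K=(\log n)^a$, and aim at a relative error $\varepsilon$. An edge of length about $\ell$ is useful if it points within an angle $\sqrt\varepsilon$ of the direction of travel. Such edges have spatial density $K^2\ell^{-d}\varepsilon^{(d-1)/2}$. A deviation of width $w$ over a distance $D$ costs $w^2/D$, which is affordable if it is at most $\varepsilon\ell$. One useful edge is then within reach when $\ell/D\approx(K^2\varepsilon^{d-1})^{2/(d+1)}$. This ratio is the fraction of the path that one scale can supply. There are about $\log n$ scales, and setting the ratio equal to $1/\log n$ gives $\varepsilon\approx(\log n)^{-p}$.
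\end{remark}

\subsection{Comparison with Probabilistic RoadMaps}

The PRM$^*$ roadmap has only one scale, and its error is correspondingly larger.

\begin{theorem}\label{thm:prm}
Let Assumption~\ref{as:smooth} hold. Then there is a constant $\phi_3>0$ such that
\[
\PP\Big(\Big\{\liminf_{n\to\infty}\,(\log n)^{\frac{2a}{d-1}}\big(\YP_n-c^*\big)\ge\phi_3\Big\}\Big)=1.
\]
\end{theorem}

The same bound holds for any planner that returns a path of this roadmap, such as FMT$^*$ \cite{FMT}. Under the assumptions of Theorem~\ref{thm:main}, it follows that
\[
\frac{\Y_n-c^*}{\YP_n-c^*}\in O\Big((\log n)^{-\frac{d+1}{2(d-1)}}\Big)\qquad\text{almost surely,}
\]
even if PRM$^*$ is given a larger constant $\gamma$ than the RRG. To match the RRG with $a=1$, PRM$^*$ needs $a\ge(d+5)/4$.

\subsection{Sample Complexity}

Let $a=1$ and let the assumptions of Theorem~\ref{thm:main} hold. Inverting the bounds above shows that, almost surely, as $\varepsilon\to0$, the RRG first reaches the cost $c^*+\varepsilon$ after
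\[
\exp\big(\Theta(\varepsilon^{-2(d-1)/(d+5)})\big)
\]
iterations, whereas PRM$^*$ needs $\exp(\Omega(\varepsilon^{-(d-1)/2}))$ samples. Neither quantity is polynomial in $1/\varepsilon$. For the RRG, however, the power of $1/\varepsilon$ in the exponent is less than $2$ in every dimension. The implied constants depend on $d$ and on the instance.

\section{Conclusion}\label{sec:conclusion}

The almost-sure optimality theorem for the RRG has been strengthened to a two-sided estimate of the error, valid for every positive constant in the connection radius. The estimate shows that the edges left over from early iterations improve the order of convergence, and that the RRG is asymptotically more accurate than PRM$^*$.

Several questions remain. The constants $\phi_1$ and $\phi_2$ obtained here are far apart, and it is not shown that $(\log n)^p(\Y_n-c^*)$ has a limit. The results are asymptotic, and do not identify the sample size at which the RRG overtakes PRM$^*$. It would also be of interest to find the corresponding exponents for systems with differential constraints.

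\section*{Appendix}

The following two elementary facts about Algorithm~\ref{alg:rrg} will be needed. Similar observations appear in \cite{SK,Revisit}.

\begin{lemma}\label{lem:basic}
(i) Let $0<s\le\eta/2$ and $\B_{y,3s}\subset\Xf$. Once $\B_{y,s}$ contains a vertex, every later sample in $\B_{y,s}$ becomes a vertex.

(ii) For all large $n$, any two vertices $u,v\in V_n$ with $\|u-v\|\le r_n$ and $[u,v]\subset\Xf$ are adjacent in $G_n$.
\end{lemma}

\begin{proof}
(i) The vertex nearest to the sample is within distance $2s\le\eta$ of it, and so lies in $\B_{y,3s}$. Hence {\tt Steer} returns the sample, and the collision test succeeds.

(ii) Let $m\le n$ be the number of vertices just before the later of $u,v$ was inserted. If $m=1$, the other vertex was the nearest one. If $m\ge2$, then $r_m\ge r_n$ for large $n$, because $\{r_m\}_{m\ge2}$ is positive, eventually decreasing, and tends to zero.
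\end{proof}

\subsection*{Proof of Theorems~\ref{thm:lower} and \ref{thm:prm}}

\subsubsection*{Outline of the proof}

In suitable coordinates, a path with error $\varepsilon$ is nearly straight close to $\xin$. Its Dirichlet energy is then $O(\varepsilon)$, and a fixed fraction of its length consists of edges that point in almost the same direction. These edges are sorted into generations by their time of creation. A volume estimate bounds the number of edges of each generation in terms of the energy near one dyadic scale. The total energy is shared among the scales, so that, for small $\varepsilon$, all the generations together cannot supply the required length.

The probabilistic part is carried out in an abstract setting. Let $W_1,W_2,\dots$ be independent random points of $\RR^d$, with densities bounded by a constant $F$. For $0<\varepsilon\le1/2$, an \emph{$(n,\varepsilon)$-chain} is a polygonal path with successive corners $0,W_{i_1},\dots,W_{i_m}$, for distinct indices $i_1,\dots,i_m\le n$, such that
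\begin{itemize}
\item each segment has length at most $1/8$, and
\item the total length is at least $1$ and at most $\|W_{i_m}\|+\varepsilon$.
\end{itemize}
Given $A\ge1$, the chain is \emph{$A$-graded} if each of its segments $[W_i,W_{i'}]$ has length at most $A\psi(\max\{i,i'\})$. It is \emph{$A$-uniform} if each such segment has length at most $A\psi(n)$.

\begin{lemma}\label{lem:chain}
There is $\beta>0$, depending only on $d,a,A,F$, such that, almost surely, for all large $n$:

(i) there is no $A$-graded $(n,\beta(\log n)^{-p})$-chain;

(ii) there is no $A$-uniform $(n,\beta(\log n)^{-2a/(d-1)})$-chain.
\end{lemma}

Until the end of the proof of this lemma, the constants $C$ depend only on $d,a,A,F$. In particular, they do not depend on $\beta$.

\subsubsection*{Decomposition of a chain by scales}

Let $\sigma:[0,1]\to\RR^d$ be $1$-Lipschitz with $\sigma(0)=0$. Let $\sigma_i$ be its piecewise linear interpolant at the multiples of $2^{-i}$. For a dyadic interval $I=[t,t']$, put
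\[
\Delta_I=\sigma\big(\tfrac{t+t'}{2}\big)-\tfrac12\big(\sigma(t)+\sigma(t')\big),
\]
and let $\varphi_I$ be the tent function of height one on $I$. Then
\[
f_i:=\sigma_{i+1}-\sigma_i=\sum_{|I|=2^{-i}}\Delta_I\varphi_I,\qquad
E_i:=\int_0^1\|f_i'\|^2=2^{i+2}\sum_{|I|=2^{-i}}\|\Delta_I\|^2 .
\]
Define the energy near scale $j\ge0$ by
\[
H_j(\sigma):=\sum_{i\ge0}2^{-|i-j|/2}E_i .
\]

Fix a $\sqrt\varepsilon$-net $\mathcal{U}_\varepsilon$ of the unit sphere with at most $C\varepsilon^{-(d-1)/2}$ elements. A vector $x\ne0$ is \emph{aligned} with $u\in\mathcal{U}_\varepsilon$ if $\big\|x/\|x\|-u\big\|\le6\sqrt\varepsilon$. A segment of a chain is aligned with $u$ if its displacement is.

\begin{lemma}\label{lem:extract}
Let $\sigma$ be the initial part, of length one, of an $(n,\varepsilon)$-chain.

(i) $H_j(\sigma)\le2\varepsilon$ for every $j$, and $\sum_{j\ge0}H_j(\sigma)\le12\varepsilon$.

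(ii) There are $u\in\mathcal{U}_\varepsilon$ and a family of segments $[W_i,W_{i'}]$ of the chain, of total length at least $1/4$, such that each is contained in $\sigma$ and aligned with $u$, and no two share an index.
\end{lemma}

\begin{proof}
By the triangle inequality, the length of any initial part of the chain exceeds the distance between its endpoints by at most $\varepsilon$. Hence $\|\sigma(1)\|\ge1-\varepsilon$.

The functions $\sigma_0',f_0',f_1',\dots$ are the orthogonal components of the Haar expansion of $\sigma'$. Therefore $\sum_iE_i\le1-\|\sigma(1)\|^2\le2\varepsilon$. Since $\sum_{m\in\ZZ}2^{-|m|/2}<6$, part (i) follows.

For $u_0=\sigma(1)/\|\sigma(1)\|$, one has $\int_0^1\|\sigma'-u_0\|^2=2-2\|\sigma(1)\|\le2\varepsilon$. Choose $u\in\mathcal{U}_\varepsilon$ within $\sqrt\varepsilon$ of $u_0$. Then $\int_0^1\|\sigma'-u\|^2\le9\varepsilon$, so $\sigma'$ is aligned with $u$ outside a set of measure at most $1/4$. Discard the first segment, and the last one if it is only partly contained in $\sigma$. The remaining aligned segments have total length at least $1/2$. Keep those in odd positions or those in even positions along the chain, whichever have the larger total length.
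\end{proof}

\subsubsection*{The volume of the configurations on a curve of small energy}

\begin{lemma}\label{lem:volume}
Let $j\ge0$ and $N\ge2^j$ be integers, and let $0<\theta\le1$. There is a Borel set $S(j,N,\theta)\subset(\RR^d)^N$ of volume at most
\[
\theta^{-d}\big(C\,2^{-jd}\,\theta^{d-1}\big)^N
\]
with the following property. If $\sigma:[0,1]\to\RR^d$ is $1$-Lipschitz, $\sigma(0)=0$, and $H_j(\sigma)\le N2^{-j}\theta^2$, then $(\sigma(s_1),\dots,\sigma(s_N))\in S(j,N,\theta)$ whenever $0\le s_1\le\dots\le s_N\le1$.
\end{lemma}

\begin{proof}
Put $w=\theta2^{-j}$. The hypothesis gives $E_i\le2^{|i-j|/2}N2^jw^2$, that is,
\begin{equation}\label{eq:level}
4\sum_{|I|=2^{-i}}\|\Delta_I\|^2\le
\begin{cases}2^{3(j-i)/2}Nw^2,& i<j,\\ 2^{-(i-j)/2}Nw^2,& i\ge j.\end{cases}
\end{equation}
For $t\ge1$, one has $\sum_{z\in\ZZ}e^{-z^2/t^2}\le1+t\sqrt\pi\le3t$. Consequently,
\begin{equation}\label{eq:lattice}
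\#\{z\in\ZZ^m:\|z\|^2\le T\}\le e^{T/t^2}(3t)^m .
\end{equation}
Let $\langle x\rangle$ denote a point of $w\ZZ^d$ nearest to $x$, so that $\|x-\langle x\rangle\|\le\sqrt d\,w/2$. Three lists are associated with $(\sigma,s_1,\dots,s_N)$, and the possibilities for each are counted.

\emph{(a) The values $\langle\sigma(t)\rangle$ at the multiples $t$ of $2^{-j}$.} There are at most $(C/w)^d$ choices for $\langle\sigma(1)\rangle$. The other values are then determined, level by level, by the integer vectors
\[
b_I=\frac1w\Big(2\big\langle\sigma\big(\tfrac{t+t'}2\big)\big\rangle-\langle\sigma(t)\rangle-\langle\sigma(t')\rangle\Big),\qquad I=[t,t'],\quad |I|=2^{-i},\quad i<j.
\]
These satisfy $\|b_I\|\le2\|\Delta_I\|/w+2\sqrt d$. By \eqref{eq:level} and $2^i\le N$, the vectors at level $i=j-m$ form a point of $\ZZ^{d2^i}$ of squared norm at most $C2^{3m/2}N$. Apply \eqref{eq:lattice} with $t=2^m$ and multiply over the levels. The number of choices for all the $b_I$ is at most
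\[
\exp\Big(\sum_{m=1}^j\big(C2^{-m/2}N+d\,2^{j-m}\log(3\cdot2^m)\big)\Big)\le C^N .
\]

\emph{(b) The integers $\lfloor s_h/w\rfloor$, $1\le h\le N$.} They form a non-decreasing sequence in $\{0,\dots,\lfloor1/w\rfloor\}$. Since $wN\ge\theta$, the number of choices is at most
\[
\binom{N+\lfloor1/w\rfloor}{N}\le\Big(e+\frac{e}{wN}\Big)^N\le(2e/\theta)^N .
\]

\emph{(c) The values $\langle f(s_h)\rangle$, where $f=\sigma-\sigma_j=\sum_{i\ge j}f_i$.} Put $s_0=0$, and note that $f(s_0)=0$. An increment of $f_i$ involves at most two tents. Each tent has height one and total variation two, so its squared increments along $s_0\le\dots\le s_N$ sum to at most two. Hence
\[
\sum_{h=1}^N\|f_i(s_h)-f_i(s_{h-1})\|^2\le4\sum_{|I|=2^{-i}}\|\Delta_I\|^2 .
\]
By \eqref{eq:level} and Minkowski's inequality,
\[
\Big(\sum_{h=1}^N\|f(s_h)-f(s_{h-1})\|^2\Big)^{1/2}\le w\sqrt N\sum_{m\ge0}2^{-m/4}\le7w\sqrt N .
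\]
The increments of $\langle f(s_h)\rangle/w$ thus form a point of $\ZZ^{dN}$ of norm at most $(7+\sqrt d)\sqrt N$. By \eqref{eq:lattice} with $t=1$, there are at most $C^N$ choices.

List (a) determines the $1$-Lipschitz function $\sigma_j$ to within $\sqrt d\,w/2$. List (b) determines $s_h$ to within $w$, and list (c) determines $f(s_h)$ to within $\sqrt d\,w/2$. Together they confine each $\sigma(s_h)$ to a ball of radius $(1+\sqrt d)w$. Let $S(j,N,\theta)$ be the union of the products of these balls over all possible lists. Its volume is at most
\[
(C/w)^d\,(C/\theta)^N\,w^{dN}\le\theta^{-d}\,2^{jd}\,\big(C2^{-jd}\theta^{d-1}\big)^N .
\]
Finally, $2^{jd}\le N^d\le2^{dN}$.
\end{proof}

Let $\mathcal{A}(m,\ell,u,j,N,\theta)$ be the event that there are $2N$ distinct indices $i_1,i_1',\dots,i_N,i_N'\le m$ such that $(W_{i_1},\dots,W_{i_N})\in S(j,N,\theta)$, and each vector $W_{i_h'}-W_{i_h}$ is aligned with $u$ and has length at most $\ell$. Such vectors lie in a cylinder of volume $C\ell^d\varepsilon^{(d-1)/2}$. There are at most $m^{2N}$ choices of indices, and for each choice the joint density is at most $F^{2N}$. Hence
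\begin{equation}\label{eq:first}
\PP\big(\mathcal{A}(m,\ell,u,j,N,\theta)\big)\le\theta^{-d}\Big(C\,m^2\ell^d\,\varepsilon^{(d-1)/2}\,2^{-jd}\,\theta^{d-1}\Big)^N .
\end{equation}

\subsubsection*{The probability that a chain exists}

\begin{proof}[Proof of Lemma~\ref{lem:chain}(ii)]
Let $n$ be large, and put $\varepsilon=\beta(\log n)^{-2a/(d-1)}$, $\ell=A\psi(n)$, and $\theta=\sqrt{2\varepsilon}$. Choose $j$ so that $N:=2^j$ lies in $(1/(8\ell),1/(4\ell)]$. If an $A$-uniform $(n,\varepsilon)$-chain exists, then the family in Lemma~\ref{lem:extract} has at least $N$ members, and $H_j(\sigma)\le N2^{-j}\theta^2$. Thus $\mathcal{A}(n,\ell,u,j,N,\theta)$ occurs for some $u\in\mathcal{U}_\varepsilon$.

The base of the $N$th power in \eqref{eq:first} is at most $Cn^2\ell^{2d}\varepsilon^{d-1}\le C\beta^{d-1}$, which is at most $1/2$ for small $\beta$. The probability that a chain exists is then at most $C\varepsilon^{-d}2^{-1/(8\ell)}$. This is summable in $n$, and the Borel--Cantelli lemma applies.
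\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}(i)]
If $2^{d(L-1)}<n\le2^{dL}$ and $L$ is large, then $\log n\ge L$. It is therefore enough to exclude, for all large integers $L$, the $A$-graded $(2^{dL},\varepsilon)$-chains with $\varepsilon=\beta L^{-p}$.

A segment $[W_i,W_{i'}]$ belongs to \emph{generation} $k$ if $2^{d(k-1)}<\max\{i,i'\}\le2^{dk}$. In a graded chain, its length is at most
\[
\ell_k:=A'k^{a/d}2^{-k}\le\lambda2^{-k},\qquad\text{where } A':=2A\,d^{a/d},\quad \lambda:=A'L^{a/d}.
\]

\emph{Step 1: the earliest generations.} If a segment from $W_i$ to $W_{i'}$ lies in the initial unit length of a chain, then
\[
\|W_{i'}\|\le1,\qquad \|W_i\|+\|W_{i'}-W_i\|\le\|W_{i'}\|+\varepsilon .
\]
Given $W_{i'}$, this confines $W_i$ to an ellipsoid with one semi-axis at most $1$ and the others at most $\sqrt\varepsilon$. Since $p(d-1)/2\ge7/4$, the probability that this happens for some distinct $i,i'\le L^{1/4}$ is at most $CL^{1/2}\varepsilon^{(d-1)/2}\le CL^{-5/4}$, for $\beta\le1$. This is summable. Almost surely, for large $L$, only the generations in
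\[
\mathcal{K}:=\{k\le L:\ 2^{dk}>L^{1/4}\}
\]
can therefore occur in that initial part. As $\ell_k\le C2^{-4k/5}$,
\begin{equation}\label{eq:tail}
\sum_{k\in\mathcal{K}}\ell_k\le CL^{-1/(5d)} .
\end{equation}

\emph{Step 2: one scale for each generation.} Let $q$ be the integer with $100\lambda L\le2^q<200\lambda L$, and put
\[
j_k=\max\{k-q,0\},\qquad m_k=\max\{q-k,0\},\qquad \theta_k=\min\big\{1,\,2^{m_k}\sqrt{\varepsilon/L}\big\}.
\]
Note that $k-j_k=q-m_k$. For the event $\mathcal{A}(2^{dk},\ell_k,u,j_k,N,\theta_k)$, the base of the $N$th power in \eqref{eq:first} is at most
\[
C\lambda^d\,2^{d(q-m_k)}\,\varepsilon^{(d-1)/2}\,2^{(d-1)m_k}(\varepsilon/L)^{(d-1)/2}
\le C\lambda^{2d}L^{(d+1)/2}\varepsilon^{d-1}\le C\beta^{d-1},
\]
where the last step uses \eqref{eq:p}. Fix $\beta$ so that this is at most $1/2$.

Take the union of these events over $k\in\mathcal{K}$, $u\in\mathcal{U}_\varepsilon$, and $N\ge\max\{2^{j_k},(\log L)^2\}$. Its probability is at most
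\[
CL\,\varepsilon^{-(d-1)/2}\,(L/\varepsilon)^{d/2}\,2^{-(\log L)^2},
\]
which is summable in $L$. Almost surely, none of these events occurs for large $L$.

\emph{Step 3: summing over the generations.} Suppose that a chain exists for such an $L$. Let $N_k$ be the number of segments of generation $k$ in the family given by Lemma~\ref{lem:extract}. Then
\begin{equation}\label{eq:need}
\sum_{k\in\mathcal{K}}\ell_kN_k\ge\tfrac14 .
\end{equation}
By Step 2 and Lemma~\ref{lem:volume}, either $N_k<\max\{2^{j_k},(\log L)^2\}$ or $H_{j_k}(\sigma)>N_k2^{-j_k}\theta_k^2$. In both cases,
\[
\ell_kN_k\le\ell_k(\log L)^2+T_k,\qquad T_k:=\ell_k2^{j_k}\big(1+H_{j_k}(\sigma)/\theta_k^2\big).
\]
For $k\ge q$, one has $\ell_k2^{j_k}\le1/(100L)$ and $\theta_k^2=\varepsilon/L$, and the indices $j_k$ are distinct. By Lemma~\ref{lem:extract}(i),
\[
\sum_{k\in\mathcal{K},\,k\ge q}T_k\le\frac{1}{100L}\Big(L+\frac L\varepsilon\cdot12\varepsilon\Big)=\frac{13}{100}.
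\]
For $k<q$, one has $j_k=0$, $H_0(\sigma)\le2\varepsilon\le1$, and $\theta_k^{-2}\le1+4^{k-q}L/\varepsilon$. Hence
\[
T_k\le2\ell_k+2\lambda L\,2^{-k}4^{k-q}\le2\ell_k+\tfrac{2}{100}\,2^{k-q}.
\]
Adding these bounds and using \eqref{eq:tail},
\[
\sum_{k\in\mathcal{K}}\ell_kN_k\le\frac{15}{100}+C\big((\log L)^2+2\big)L^{-1/(5d)} .
\]
For large $L$, this contradicts \eqref{eq:need}.
\end{proof}

\subsubsection*{The edges of the RRG near the initial state}

Fix $s\in(0,\eta/2]$ with $\B_{\xin,3s}\subset\Xf\setminus\Xg$. By Lemma~\ref{lem:basic}(i), every sample in $\B_{\xin,s}$ becomes a vertex. Conversely, every vertex in this ball other than $\xin$ is a sample. Indeed, if $\xnew\ne Z_i$ in iteration $i$, then
\begin{equation}\label{eq:steer}
\|\xnew-\xin\|\ge\|Z_i-\xin\|-\|Z_i-\xnew\|\ge\|Z_i-\xnst\|-\|Z_i-\xnew\|=\eta .
\end{equation}

\begin{lemma}\label{lem:edges}
(i) There is a constant $A_0$ such that, almost surely, for all large $i$, every edge created in iteration $i$ with an endpoint in $\B_{\xin,s/2}$ has length at most $A_0\psi(i)$.

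(ii) Under Assumption~\ref{as:zero}, almost surely, every edge with an endpoint in $\B_{\xin,s}$ contains a point outside $\Xo$.
\end{lemma}

\begin{proof}
(i) By the strong law of large numbers for the samples in $\B_{\xin,s}$, eventually $i/C\le|V_{i-1}|\le i$. The radius used in iteration $i$ is then at most $C\psi(i)$. It remains to consider the edge $[\xnst,\xnew]$.

Take a grid of side $(C_1\log i/i)^{1/d}$. At most $Ci$ of its cubes lie in $\B_{\xin,s}$. If $C_1$ is large, each of them is missed by $Z_1,\dots,Z_{i-1}$ with probability at most $i^{-3}$. Hence, almost surely, for large $i$, every open ball of radius $\rho_i:=2\sqrt d\,(C_1\log i/i)^{1/d}$ inside $\B_{\xin,s}$ contains a point of $V_{i-1}$.

The open ball with diameter $[\xnst,\xnew]$ contains no point of $V_{i-1}$, since all its points are closer to $Z_i$ than $\xnst$ is. If the edge were longer than $2\rho_i$, this ball would contain an open ball of radius $\rho_i$ touching the endpoint that lies in $\B_{\xin,s/2}$. For large $i$, the smaller ball lies in $\B_{\xin,s}$, a contradiction. Since $a\ge1$, one has $2\rho_i\le C\psi(i)$.

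(ii) Almost surely, no sample lies in $\Xo$. By Fubini's theorem in polar coordinates, almost surely each segment $[\xin,Z_i]$ meets $\Xo$ in a set of zero length. The claim is clear if one endpoint of the edge is a sample. Otherwise, the edge is $[\xin,\xnew]$ with $\xnew\ne Z_i$ for some iteration $i$. Every edge has length at most $\eta$, so equality holds throughout \eqref{eq:steer}. This forces $\xnew\in[\xin,Z_i]$, and the claim follows.
\end{proof}

\subsubsection*{Construction of a chain from a nearly optimal path}

The cost $c$ is length in the Riemannian metric $g^2\|dx\|^2$, which is smooth near $\xin$ by Assumption~\ref{as:smooth}. In normal coordinates at $\xin$, the metric tensor is the identity at the origin. Moreover, by the Gauss lemma \cite[Chapter 3]{doCarmo}, the radial unit vector has Riemannian norm one and is orthogonal to the spheres centered at the origin.

Restrict these coordinates to a small ball of radius $2\rho$, and divide them by $\rho$. This gives an open set $U\subset\B_{\xin,s/2}$ and a bi-Lipschitz diffeomorphism $\Phi:U\to\{\|z\|<2\}$ with $\Phi(\xin)=0$ and the following property. If a path $\pi$ in $U$ has image $z(\tau)$, with radial velocity $v_r=\frac{d}{d\tau}\|z\|$ and tangential speed $v_t$, then
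\[
c(\pi)\ge\rho\int\sqrt{v_r^2+v_t^2/4}\;d\tau,
\]
with equality for radial paths. When $g$ is constant, $\Phi$ is just a translation followed by a dilation.

By concavity of the square root,
\[
\sqrt{v_r^2+v_t^2/4}-v_r\ge\tfrac14\Big(\sqrt{v_r^2+v_t^2}-v_r\Big).
\]
Let $\sigma$ be a feasible path, and let $\pi$ be an initial part of it that stays in $U$ and ends at $v$. Replacing $\pi$ by the radial path to $v$ gives another feasible path. Therefore
\begin{equation}\label{eq:gauss}
c(\sigma)-c^*\ge c(\pi)-\rho\|\Phi(v)\|\ge\frac\rho4\Big(\mathrm{length}(\Phi\circ\pi)-\|\Phi(v)\|\Big).
\end{equation}

Put $W_i=\Phi(Z_i)$ if $Z_i\in U$, and $W_i=Z_i$ otherwise. These points are independent and have a common bounded density. Choose $s_1>0$ so that any segment of length at most $s_1$ with an endpoint in $\Phi^{-1}(\B_{0,1})$ lies in $U$, and the images of its endpoints are within distance $1/8$. Let $A\ge1$ be at least $\max\{A_0,(\gamma/\zeta_d)^{1/d}\}$ times the Lipschitz constant of $\Phi$, and let $\beta$ be given by Lemma~\ref{lem:chain}.

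To prove Theorem~\ref{thm:lower}, fix an outcome for which Lemmas~\ref{lem:chain} and \ref{lem:edges} hold. Choose $i_0$ so that, for $i>i_0$, the bound of Lemma~\ref{lem:edges}(i) holds and $A_0\psi(i)\le s_1$. Suppose that
\[
\Y_n-c^*\le\tfrac14\rho\beta(\log n)^{-p}
\]
for infinitely many $n$. For such an $n$, let $\sigma$ be a best path in $G_n$. It repeats no vertex.

The graph $G_{i_0}$ has finitely many edges with an endpoint in $U$. By Lemma~\ref{lem:edges}(ii), the cost of the feasible paths that use one of them is bounded away from $c^*$. Thus $\sigma$ uses none of them when $n$ is large.

Follow $\sigma$ until its first vertex $v$ with $\|\Phi(v)\|\ge1$. This vertex exists, and $\sigma$ stays in $U$ until it is reached, because the edges concerned have length at most $s_1$ and $U\cap\Xg=\emptyset$. The vertices of this part, apart from $\xin$, are samples. An edge between $Z_i$ and $Z_{i'}$ was created in iteration $\max\{i,i'\}>i_0$. Join the images of these vertices by straight segments, which does not increase the length of the image. By \eqref{eq:gauss}, the result is an $A$-graded $(n,\beta(\log n)^{-p})$-chain. This contradicts Lemma~\ref{lem:chain}(i), and proves Theorem~\ref{thm:lower} with $\phi_1=\rho\beta/4$.

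In the PRM$^*$ roadmap, all vertices other than $\xin$ are samples, and all edges have length at most $r_n\le s_1$ for large $n$. If $\YP_n-c^*\le\frac14\rho\beta(\log n)^{-2a/(d-1)}$, the same construction gives an $A$-uniform $(n,\beta(\log n)^{-2a/(d-1)})$-chain. Theorem~\ref{thm:prm} thus follows from Lemma~\ref{lem:chain}(ii). \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

\subsubsection*{Outline of the proof}

First, a straight segment is turned into a \emph{route}, which consists of \emph{links} between samples and of \emph{gaps} that remain to be filled. Links are inserted from the longest scale to the shortest, at the price of small deviations. Second, each remaining gap is filled with a \emph{bridge} of much later samples, which is longer than the gap by at most a constant factor. Finally, the construction is applied along a path with clearance, and the result is shown to be a path of the RRG. The auxiliary symbols of the preceding proof are reused with new meanings.

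\subsubsection*{Choice of the scales}

Let the samples arrive at the points of an independent Poisson process of rate one in time. The pairs (sample, arrival time) form a Poisson process on $\Xf\times(0,\infty)$ with intensity $1/\mu_0$, where $\mu_0=\mu(\Xf)$. Extend it to $\RR^d\times(0,\infty)$ by adding independent fictitious points outside $\Xf$.

Fix an integer $M\ge2$ with
\begin{equation}\label{eq:M}
\frac2M\le\frac{\gamma}{4\mu_0\zeta_d(8\sqrt d)^d},
\end{equation}
and put $\Lambda=4\sqrt d\,M$ and $b=32\lceil p\rceil$. A constant integer $k_0\ge16b$ is chosen in Lemma~\ref{lem:candidate}. Let $L>k_0$ be a large integer. For $k_0\le k\le L$, define
\begin{gather*}
t_k=4^{d(2L-k)},\qquad \ell_k=\Big(\frac{\gamma L^a}{2\zeta_d\,t_k}\Big)^{1/d},\qquad D_k=\frac{k\,\ell_k}{b},\\
\varepsilon_k=(k_0/k)^p,\qquad \theta_k=\sqrt{\varepsilon_k/128},\qquad w_k=\theta_k\sqrt{\ell_kD_k}.
\end{gather*}
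Define also
\[
t_*=4^{2dML},\qquad R=r_{2t_*},\qquad \delta=2^{-L/2}.
\]
For large $L$, the following relations are immediate:
\begin{gather}
\ell_k\le r_{2t_k},\qquad D_k\ge16\ell_k,\qquad \theta_k\ell_k\le w_k\le D_k/4,\qquad D_{k-1}\le D_k/4\ \ (k>k_0),\label{eq:s1}\\
D_L\le CL^{1+a/d}4^{-L},\qquad D_{k_0}\ge4^{-2L}/C,\qquad R\le CL^{a/d}4^{-4L}.\label{eq:s2}
\end{gather}

For $k_0<k\le L$, let $\Pi_k'$ and $\Pi_k''$ be the sets of points that arrive in $(t_k/3,2t_k/3]$ and in $(2t_k/3,t_k]$, respectively. These are the points of \emph{level} $k$. Each of the two sets is a Poisson process on $\RR^d$ with intensity $\nu_k=t_k/(3\mu_0)$. The points that arrive in $(t_*/2,t_*]$ are called \emph{base points}. All these time intervals are disjoint, so the processes are independent.

\subsubsection*{Construction of the routes}

Let $k>k_0$. A \emph{$k$-block} is a segment $[x,y]$ of length $D\in[D_k,2D_k)$. Use orthonormal coordinates $z=(z_1,z_\perp)$ in which $x=0$ and $y=(D,0)$. A \emph{candidate} for the block is a pair $(u,v)\in\Pi_k'\times\Pi_k''$ with
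\[
\frac D3\le u_1\le\frac D2,\qquad\|u_\perp\|\le w_k,\qquad
\frac{\ell_k}4\le v_1-u_1\le\frac{\ell_k}2,\qquad\|v_\perp-u_\perp\|\le\frac{\theta_k\ell_k}{2}.
\]
By \eqref{eq:s1}, a candidate satisfies $\|v_\perp\|\le2w_k$ and $D-v_1\ge D/3$. Hence
\begin{equation}\label{eq:cand1}
\ell_k/4\le\|u-v\|\le\ell_k,\qquad\|x-u\|\ge D_{k-1},\qquad\|v-y\|\ge D_{k-1}.
\end{equation}
Applying $\sqrt{h^2+z^2}\le h+z^2/(2h)$ to the three segments gives
\begin{equation}\label{eq:cand2}
\|x-u\|+\|u-v\|+\|v-y\|\le D+\Big(\frac32+\frac12+6\Big)\theta_k^2\ell_k=D+\frac{\varepsilon_k\ell_k}{16}.
\end{equation}

\begin{lemma}\label{lem:candidate}
The constant $k_0$ can be chosen, independently of $L$, so that every fixed $k$-block with $k_0<k\le L$ has a candidate with probability at least $1/2$.
\end{lemma}

\begin{proof}
The mean number of admissible points $u$, and the mean number of admissible points $v$ for a given $u$, are respectively
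\[
m_1=\nu_k\zeta_{d-1}w_k^{d-1}D/6,\qquad m_2=\nu_k\zeta_{d-1}(\theta_k\ell_k/2)^{d-1}\ell_k/4 .
\]
By \eqref{eq:s1}, $m_1\ge m_2$. Since $\nu_k\ell_k^d=\gamma L^a/(6\zeta_d\mu_0)$ and $D_k/\ell_k=k/b$, there is a constant $C_0$, independent of $k_0$ and $L$, such that
\[
m_1m_2\ge\frac{1}{C_0}L^{2a}\,\varepsilon_k^{d-1}\,k^{(d+1)/2}\ge\frac{1}{C_0}\,k_0^{\,p(d-1)} .
\]
The second inequality uses $L\ge k$ and \eqref{eq:p}. Choose $k_0\ge16b$ so that the right-hand side is at least $25$. Then $m_1\ge5$.

Let $N$ be the number of candidates, so that $\EE N=m_1m_2$. For a given $v$, the mean number of admissible $u$ is at most $m_2$. In the second moment of $N$, separate the pairs of candidates that share both points, one point, or none. This gives $\mathrm{Var}\,N\le m_1m_2+2m_1m_2^2$. By Chebyshev's inequality,
\[
\PP(N=0)\le\frac1{m_1m_2}+\frac2{m_1}\le\frac1{25}+\frac25<\frac12 .\qedhere
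\]
\end{proof}

For $k_0\le k\le L$ and $\|x-y\|\ge D_k$, the route $P_k(x,y)$ is defined recursively. The route $P_{k_0}(x,y)$ is the segment $[x,y]$, labeled as a gap. For $k>k_0$, cut $[x,y]$ into $\lfloor\|x-y\|/D_k\rfloor$ equal $k$-blocks, and treat each block $[x',y']$ as follows:
\begin{itemize}
\item If it has no candidate, replace it by $P_{k-1}(x',y')$.
\item Otherwise, let $(u,v)$ be its lexicographically first candidate. Replace the block by $P_{k-1}(x',u)\,|\,[u,v]\,|\,P_{k-1}(v,y')$, and label $[u,v]$ as a link of level $k$.
\end{itemize}
The recursion is well defined by \eqref{eq:cand1}. Every gap has length at least $D_{k_0}$. Every route begins and ends with a gap, and every link lies between two gaps. The \emph{weight} of a route is
\[
\omega(P)=(\text{total length of its links})+(1+\Lambda)\,(\text{total length of its gaps}).
\]

\begin{lemma}\label{lem:route}
Let $k_0\le k\le L$ and $\|x-y\|\ge D_k$.

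(i) The route $P_k(x,y)$ lies in the $D_k$-neighborhood of $[x,y]$, and depends only on the points of levels at most $k$ in this neighborhood.

(ii) Its length and its weight are at most $C\|x-y\|$.

(iii) $\EE\,\omega(P_k(x,y))\le(1+\Lambda\varepsilon_k)\,\|x-y\|$.
\end{lemma}

\begin{proof}
(i) All candidates, and all segments passed to level $k-1$, lie within $2w_k$ of $[x,y]$. Since $2w_k+D_{k-1}\le D_k$, the claim follows by induction.

(ii) By \eqref{eq:cand2}, level $k$ multiplies the length by at most $1+b\varepsilon_k/(16k)$. The product of these factors is bounded, because $\sum_{k>k_0}\varepsilon_k/k\le1/p$.

(iii) For $k=k_0$, equality holds, since $\varepsilon_{k_0}=1$. Let $k>k_0$, put $\alpha=\Lambda\varepsilon_{k-1}$, and consider a block of length $D$. Condition on the points of level $k$. The lower levels are independent of them, so the induction hypothesis applies to the segments passed to level $k-1$.

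If there is no candidate, the conditional mean of the weight of the block's route is at most $(1+\alpha)D$. If there is one, then by \eqref{eq:cand1} and \eqref{eq:cand2} it is at most
\[
(1+\alpha)\Big(D+\frac{\varepsilon_k\ell_k}{16}\Big)-\alpha\|u-v\|\le(1+\alpha)D+\frac{\alpha\ell_k}{8}-\frac{\alpha\ell_k}{4},
\]
where $(1+\alpha)\varepsilon_k\le2\Lambda\varepsilon_{k-1}=2\alpha$ was used. Now apply Lemma~\ref{lem:candidate} and the inequality $\ell_k\ge bD/(2k)$. The unconditional mean is at most
\[
(1+\alpha)D-\frac{\alpha\ell_k}{16}\le\Big(1+\alpha\Big(1-\frac{\lceil p\rceil}{k}\Big)\Big)D .
\]
By Bernoulli's inequality, $1-\lceil p\rceil/k\le(1-1/k)^p=\varepsilon_k/\varepsilon_{k-1}$. The last bound is therefore at most $(1+\Lambda\varepsilon_k)D$. Summing over the blocks completes the induction.
\end{proof}

\begin{lemma}\label{lem:conc}
If $\|x-y\|=\delta/6$ and $L$ is large, then
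\[
\PP\big(\omega(P_L(x,y))>(1+2\Lambda\varepsilon_L)\,\delta/6\big)\le\frac{CD_L}{\varepsilon_L^2\,\delta}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:s2}, $\delta/6\ge D_L$, so the route is defined. Its weight is a sum over at most $\delta/D_L$ blocks, and each term is at most $CD_L$. Blocks whose indices differ by four or more are at least $3D_L$ apart, so their terms are independent by Lemma~\ref{lem:route}(i). The variance is thus at most $C\delta D_L$. The claim follows from Lemma~\ref{lem:route}(iii) and Chebyshev's inequality.
\end{proof}

\subsubsection*{Construction of the bridges}

A \emph{bridge} for $[x,y]$ is a polygonal path from $x$ to $y$ with at least one interior corner, such that
\begin{itemize}
\item its interior corners are base points, and its segments have length at most $R/2$;
\item it stays within distance $D_L$ of $[x,y]$, and its length is at most $\Lambda\|x-y\|$.
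\end{itemize}
When $\gamma$ is small, some bins of size comparable to $R$ along the segment are empty. A bridge passes around them by using $M$ parallel rows of bins.

\begin{lemma}\label{lem:bridge}
For large $L$, a fixed segment $[x,y]$ with $D_{k_0}\le\|x-y\|\le1$ has a bridge with probability at least $1-C4^{-4dL}$.
\end{lemma}

\begin{proof}
Put $Q=\lceil4\sqrt d\,\|x-y\|/(MR)\rceil$ and $h=\|x-y\|/(MQ)$. For large $L$, one has $2\le Q\le Ct_*$ by \eqref{eq:s2} and the definition of $R$, and $R/(8\sqrt d)\le h\le R/(4\sqrt d)$. In coordinates with $x=0$ and $y$ on the positive first axis, consider the bins
\[
[(i-1)h,ih]\times[(j-1)h,jh]\times[0,h]^{d-2},\qquad1\le i\le MQ,\quad1\le j\le M .
\]
Group them into $Q$ consecutive panels, each with $M$ rows and $M$ columns. Call a bin empty if it contains no base point. The bins are empty independently, each with probability
\[
\exp\Big(-\frac{t_*h^d}{2\mu_0}\Big)\le\exp\Big(-\frac{\gamma(\log2t_*)^a}{4\mu_0\zeta_d(8\sqrt d)^d}\Big)\le t_*^{-2/M}=4^{-4dL},
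\]
by \eqref{eq:M}. Consider the event that the first and last panels have no empty bin, and that any two consecutive panels have fewer than $M$ empty bins in total. It fails with probability at most
\[
2M^2\,t_*^{-2/M}+Q\binom{2M^2}{M}t_*^{-2}\le C4^{-4dL}.
\]

On this event, each panel has a column without empty bins. Each pair of consecutive panels is crossed by a row without empty bins, and this row meets the columns of both panels. Hence there is a sequence of distinct non-empty bins, consecutive ones sharing a face, from the bin with corner $x$ to the bin with corner $y$.

Choose a base point in each of these bins, and add $x$ and $y$ at the ends. The resulting path has at most $2M^2Q$ segments, each of length at most $2\sqrt d\,h\le R/2$. Its length is at most $4\sqrt d\,M^2Qh=\Lambda\|x-y\|$. It stays within distance $MR\le D_L$ of $[x,y]$.
\end{proof}

\subsubsection*{The probability that the path is constructed}

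Let $\sigma$ be a deterministic feasible path with clearance $\delta$ and $c(\sigma)\le(1+\delta)c^*_\delta$. For large $L$, it exists and has length at most $C$. Put $y_0=\xin$. Let $y_{j+1}$ be the first point of $\sigma$ after $y_j$ at distance $\delta/6$ from $y_j$, and stop at $y_J$ when there is no such point. Then
\[
1\le J\le C/\delta,\qquad\B_{y_j,\delta}\subset\Xf\ \text{ for all } j,\qquad\B_{y_J,\delta/3}\subset\Xg .
\]
Between $y_j$ and $y_{j+1}$, the path $\sigma$ stays in $\B_{y_j,\delta/6}$ and has length at least $\delta/6$. Since $g$ is Lipschitz,
\begin{equation}\label{eq:ref}
c(\sigma)\ge\sum_{j<J}\big(g(y_j)-C\delta\big)\,\delta/6 .
\end{equation}

Divide the time interval $(0,t_L/3]$ into $J$ equal parts, numbered $0,\dots,J-1$. Consider the following events:
\begin{itemize}
\item $\mathcal{C}_1$: for each $j<J$, a sample falls in $\B_{y_j,\delta/6}$ during part $j$.
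\item $\mathcal{C}_2$: for each $j<J$, $\omega(P_L(y_j,y_{j+1}))\le(1+2\Lambda\varepsilon_L)\,\delta/6$.
\item $\mathcal{C}_3$: every gap of these $J$ routes has a bridge.
\end{itemize}
Since $\delta^{d+1}t_L\ge2^L$, the event $\mathcal{C}_1$ fails with probability at most $J\exp(-2^L/C)$. By Lemma~\ref{lem:conc} and \eqref{eq:s2}, $\mathcal{C}_2$ fails with probability at most $CL^{2p+1+a/d}2^{-L}$. The routes have at most $C/D_{k_0}\le C4^{2L}$ gaps in total, and are independent of the base points. By Lemma~\ref{lem:bridge}, $\mathcal{C}_3$ therefore fails with probability at most $C4^{2L-4dL}$.

These bounds are summable in $L$. Almost surely, all three events hold for all large $L$. Also, almost surely, at most $2t$ samples arrive by time $t$, for all large $t$. Fix such an outcome and a large $L$.

By $\mathcal{C}_1$, Lemma~\ref{lem:basic}(i), and induction on $j$, the ball $\B_{y_{j+1},\delta/3}\supset\B_{y_j,\delta/6}$ contains a vertex at the end of part $j$. Consequently, every sample in $\bigcup_j\B_{y_j,\delta/3}$ that arrives after time $t_L/3$ becomes a vertex.

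Let $\pi_j$ be obtained from $P_L(y_j,y_{j+1})$ by replacing each gap with a bridge. Its length is at most the weight of the route. It stays within $2D_L\le\delta/6$ of $[y_j,y_{j+1}]$, and so lies in $\B_{y_j,\delta/3}$. Its base points and link endpoints are therefore actual samples. They all arrive after time $t_L/3$, and hence are vertices.

Concatenate $\pi_0,\dots,\pi_{J-1}$. Delete the final corner $y_J$. Delete also each corner at which two bridges meet, and join its two neighbors, which are base points, directly. All the remaining corners are vertices; the first is $\xin$, and the last lies in $\B_{y_J,R/2}\subset\Xg$.

Each segment of the new path lies in some ball $\B_{y_j,\delta}$, and is thus collision-free. A link of level $k$ joins two vertices of $V_{2t_k}$ and has length at most $r_{2t_k}$. Every other segment joins two vertices of $V_{2t_*}$ and has length at most $R=r_{2t_*}$. By Lemma~\ref{lem:basic}(ii), all the segments of positive length are edges of $G_{2t_*}$.

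It remains to bound the cost. A segment created by a deletion is no longer than the two segments it replaces. If one of those belongs to $\pi_j$, the new segment lies in $\B_{y_j,\delta}$, where $g\le g(y_j)+C\delta$. By $\mathcal{C}_2$ and \eqref{eq:ref},
\begin{align*}
\Y_{2t_*}&\le\sum_{j<J}\big(g(y_j)+C\delta\big)(1+2\Lambda\varepsilon_L)\,\frac\delta6\\
&\le(1+C\delta)(1+2\Lambda\varepsilon_L)\,c(\sigma)\le\big(1+CL^{-p}\big)\,c^*_\delta .
\end{align*}

Finally, given a large $n$, let $L$ be the largest integer with $2\cdot4^{2dML}\le n$. Then $n\le2^{9dML}$. Hence $L\ge(\log n)/C$ and $\delta\le n^{-\kappa}$, with $\kappa=1/(18dM)$. Since $\Y_n$ is non-increasing in $n$ and $c^*_\delta$ is non-decreasing in $\delta$,
\[
\Y_n\le\big(1+C(\log n)^{-p}\big)\,c^*_{n^{-\kappa}},
\]
which proves the theorem. \qed

\end{document}
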